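# On the Number of Labels Needed for Routing with Multiple Traffic Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

With one traffic matrix, forwarding by destination is as good as forwarding by source and destination. This fails when one set of routes must serve $n\ge2$ traffic matrices. In this paper, we ask how much information a packet must carry to repair the loss. We give each packet one of $k$ labels in addition to its destination. We then compare the best maximum link utilization with that of source-destination routing, in the worst case over directed networks. For labels that are fixed at the source, we determine the excess utilization up to absolute constants: the ratio is $1+\Theta(n/\log 2k)$ for $k\le 2^n$ and $1+\Theta(k^{-1/(n-1)})$ for $k\ge 2^n$. If routers may swap labels, the first estimate still holds. However, for each fixed $n$, the excess falls to $k^{-2/(n-1)}$, up to a polylogarithmic factor. Thus, for fixed $n$ and high accuracy, swapping asymptotically halves the number of label bits required. The fixed-label routes are computed by a linear program. For swapped labels we prove existence only.

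## I. Introduction

Routes are usually changed less often than traffic changes, so one set of routes has to serve several traffic matrices (TMs). Zhang, Liu, Gong, Kurose, Moll and Towsley [1] studied this problem for two kinds of forwarding. *Flow routing* treats each source-destination pair separately. Its optimum is found by convex programming, with about $|V|^2|E|$ variables. *Destination routing* needs only $|V||E|$ variables, but it can overload a network in which flow routing is feasible.

The loss has a simple cause. With $n$ TMs, the demand of a pair is a vector of $n$ rates. Suppose that demands $(1,0)$ and $(0,1)$ for one destination meet at a router. If the router sees only the destination, every outgoing link receives a multiple of $(1,1)$, and the two demands can never be separated again.

A short label in the packet can keep them apart. We therefore ask: *how many labels per destination are needed to approach flow routing on $n$ TMs, and does it matter whether routers may change them?* A label that is fixed at the source selects one of several forwarding tables, as in multi-topology routing [2]. A label that is swapped at each hop behaves as in MPLS.

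Let $\gamma_{\rm fix}(n,k)$ and $\gamma_{\rm swap}(n,k)$ be the worst-case factors, over all directed networks, by which the optimal maximum utilization with $k$ labels exceeds that of flow routing. For $n\ge2$ we prove

$$\gamma_{\rm fix}(n,k)-1=\begin{cases}\Theta(n/\log 2k) & k\le 2^n,\\ \Theta(k^{-1/(n-1)}) & k\ge 2^n,\end{cases}\tag{1}$$

with absolute constants. The first line also holds for $\gamma_{\rm swap}$. For all $k$, we prove

$$\tfrac1{86}\,k^{-2/(n-1)}\;\le\;\gamma_{\rm swap}(n,k)-1\;\le\;C_n\,k^{-2/(n-1)}\log^5(2k),\tag{2}$$

where $C_n$ depends only on $n$.

The number of labels needed is thus bounded independently of the network. A constant factor requires exponentially many labels in $n$, with or without swapping. At high accuracy the two mechanisms differ. With two TMs, a factor $1+\epsilon$ requires $\Theta(1/\epsilon)$ fixed labels, but only $\epsilon^{-1/2}$ swapped labels, up to logarithms.

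Section II discusses earlier work, and Section III defines the model. Section IV treats fixed labels, and Section V treats swapped labels. Section VI lists what remains open. The upper bound in (2) is proved in Appendix A.

## II. Context and Related Work

The examples in [1] separate flow routing from destination routing with two TMs. Chiesa, Rétvári and Schapira [3, Theorem 4] give an example with $n$ TMs in which one loop-free table per destination loses a factor $n$. Our lower bounds allow any number of labels, forwarding loops, and the division of a demand among labels.

For a single TM, Applegate and Thorup [4] reduce the number of MPLS labels to $|V|+|E|$ without increasing any link load. Balon and Leduc [5] divide a TM into parts that are routed independently. At the other extreme, compact oblivious routing [6], [7] serves all TMs in an undirected network, with header length and competitive ratio polylogarithmic in the size of the network. We know of no earlier trade-off between the number of labels and the number of TMs.

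Several of our tools come from elsewhere. The fixed-label upper bound combines the usual aggregation of commodities by destination with a rounding of directions, as in multi-objective optimization [8]. The order $\preceq$ of Section III is a one-sided version of Blackwell's comparison of experiments [9]. Lemma VII.1 is an $\epsilon$-net argument in the style of Haussler and Welzl [10], and it rests on Bronshtein's entropy bound for convex functions [11].

The exponent $2/(n-1)$ is known for a single act of merging. Tal [12] and Kartowsky and Tal [13] obtain it for the information lost when a channel with $n$ inputs is reduced to $k$ outputs. In a network, merging can occur at every hop of an arbitrarily long path. We show that swapped labels retain this exponent in every network, and that fixed labels do not.

## III. Problem Formulation

In this section, we define the two label models. We then introduce plans, from which both upper bounds are built.

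### A. Notation

Throughout, $n\ge2$ and $d=n-1$. Logarithms are binary. Vector inequalities hold coordinatewise, $\mathbf 1$ is the all-ones vector, $|a|$ is the $\ell_1$ norm, and $\|a\|$ is the Euclidean norm.

**Network:** $G=(V,E)$ is a finite directed graph with capacities $c_e>0$.

**Traffic matrices:** The demand from $i$ to $j$ is $R(i,j)=(R_1(i,j),\dots,R_n(i,j))\ge0$. If it is nonzero, then $j$ is reachable from $i$.

**Utilization:** A routing puts a rate $f_{y,e}$ on link $e$ under TM $y$. We write $f_e=(f_{1,e},\dots,f_{n,e})$. The utilization is $U=\max_{y,e}f_{y,e}/c_e$.

**Flow routing:** Each pair with nonzero demand has a unit flow $B_e(i,j)$ from $i$ to $j$ that vanishes on links leaving $j$. Then $f_e=\sum_{i,j}B_e(i,j)R(i,j)$.

**Routing with $k$ swapped labels:** A packet from $i$ to $j$ receives a label in $\{1,\dots,k\}$, drawn from a distribution that depends on $(i,j)$. At a node $v\ne j$, its next link and next label are drawn from a distribution that depends only on $v$, $j$ and the current label. No distribution depends on the TM. Loops are allowed, but packets must arrive with probability one. Link rates count expected traversals.

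**Routing with $k$ fixed labels:** This is the special case in which labels never change. For $k=1$, both models are destination routing.

### B. The Label Problem

For an instance with nonzero demand, divide the infimum of $U$ over routings with $k$ labels by the minimum of $U$ over flow routings. Let $\gamma_{\rm fix}(n,k)$ and $\gamma_{\rm swap}(n,k)$ be the suprema of this ratio over all instances with $n$ TMs. Every labeled routing induces a flow routing with the same rates, so

$$1\le\gamma_{\rm swap}(n,k)\le\gamma_{\rm fix}(n,k).$$

### C. Plans

Fix a destination $t$ and a finite set $P\subset\mathbb R^n$ of strictly positive vectors, called *types*. A *bundle* is a vector $\mu\in\mathbb R_{\ge0}^P$. Its *load* is $[\mu]=\sum_p\mu(p)\,p$.

We write $\mu\preceq\nu$ if there are numbers $\alpha_{xp}\ge0$ such that

$$\sum_p\alpha_{xp}=\mu(x)\quad(x\in P),\qquad \sum_x\alpha_{xp}\,x\le\nu(p)\,p\quad(p\in P).\tag{3}$$

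In words, the traffic in $\mu$ can be split and remixed to fit inside $\nu$. The relation is reflexive, and it is preserved by sums and nonnegative scaling. It is also transitive. If $\alpha$ and $\alpha'$ witness $\mu\preceq\nu$ and $\nu\preceq\nu'$, then $\alpha''_{xq}=\sum_{p:\nu(p)>0}\alpha_{xp}\alpha'_{pq}/\nu(p)$ witnesses $\mu\preceq\nu'$.

Suppose that each node $v\ne t$ has a *supply* bundle $s_v$. A *plan* assigns a bundle $h_e$ to each link, zero on links leaving $t$, so that

$$s_v+\mathrm{in}_v(h)\preceq\mathrm{out}_v(h)\qquad(v\ne t).\tag{4}$$

Here $\mathrm{in}_v$ and $\mathrm{out}_v$ sum over incoming and outgoing links. The *width* of the plan is the largest support size of any $\mathrm{out}_v(h)$. The plan is *plain* if the two sides of (4) are equal, so that each type is an ordinary flow to $t$.

**Lemma III.1:** Suppose that each $s_v$ is supported on at most one type and that $R(v,t)\le[s_v]$. A plan $h$ of width at most $k$ yields a routing to $t$ with $k$ swapped labels whose rate vector on each link $e$ is at most $[h_e]$. A plain plan yields such a routing with $|P|$ fixed labels.

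*Proof:* Write $o_v=\mathrm{out}_v(h)$ and $i_v=s_v+\mathrm{in}_v(h)$. Let $\alpha^v$ witness (4), and put $\theta^v_{xp}=\alpha^v_{xp}/i_v(x)$ when $i_v(x)>0$. The *states* at $v$ are the pairs $(v,p)$ with $o_v(p)>0$, and we number them by labels. By (3), $\theta^v_{xp}>0$ only if $(v,p)$ is a state.

A packet in state $(v,p)$ takes link $e=(v,w)$ with probability $h_e(p)/o_v(p)$. If $w\ne t$, it is given the label of $(w,q)$ with probability $\theta^w_{pq}$. A new packet at $v$ starts in $(v,q)$ with probability $\theta^v_{xq}$, where $x$ is the type of $s_v$.

Suppose that every state $(v,p)$ emits a rate vector at most $o_v(p)p$. Then link $e$ carries at most $h_e(p)p$ from that state. Hence state $(w,q)$ receives, including new packets, at most

$$\sum_p i_w(p)\,\theta^w_{pq}\,p=\sum_p\alpha^w_{pq}\,p\le o_w(q)\,q.$$

By induction on $m$, these bounds hold for the total traffic in the first $m$ hops. They therefore hold in the limit. In particular, expected path lengths are finite, so packets arrive.

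For a plain plan, take $\theta^v$ to be the identity and use the type as the label. ■

## IV. Routing with Fixed Labels

We first obtain an upper bound by rounding. We then give two lower bounds, one for few labels and one for many.

**Theorem IV.1:** Let $m\ge1$ be an integer and $k=\binom{m+d}{d}$. For every flow routing with rates $f$, there is a routing with $k$ fixed labels whose rates satisfy

$$f'_e\le f_e+\frac2m\,|f_e|\,\mathbf 1\qquad(e\in E).\tag{5}$$

Thus $\gamma_{\rm fix}(n,k)\le1+2n/m$. A routing within this factor is found by a linear program with at most $k|V||E|+1$ variables.

*Proof:* The types are the $k$ positive integer vectors with coordinate sum $m+n$. For a nonzero demand $a=R(i,j)$, put $A_y=(a_1+\dots+a_y)/|a|$, with $A_0=0$, and define

$$p_y=1+\lfloor mA_y\rfloor-\lfloor mA_{y-1}\rfloor,\qquad\lambda=|a|/m.$$

Then $p$ is a type, and $a\le\lambda p\le a+(2/m)|a|\mathbf 1$.

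For destination $j$, give node $i$ a supply of $\lambda$ units of type $p$, and send it along $B(i,j)$. This produces a plain plan for each destination. The total load of these plans is at most the right side of (5), so Lemma III.1 applies.

The supplies do not depend on $B$. Minimizing the utilization of the total load over all plain plans with these supplies is the required linear program. ■

Cancelling cycles in each type makes these routes loop-free. The theorem also applies to the expected cost of [1] when the TMs have equal weights. With $\epsilon=2n/m$, (5) and Jensen's inequality give $\sum_yD(f'_{y,e}/(1+\epsilon))\le\sum_yD(f_{y,e})$ for every convex increasing link cost $D$.

Our lower bounds use Fano's inequality [14] in the following form. If a string $Z$ of $r$ bits is guessed from $Y$ with average bit error probability $p$, then

$$H(Z\mid Y)\le rH_2(p)\le2r\sqrt p,\tag{6}$$

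where $H_2$ is the binary entropy function. In both constructions, links with no stated capacity are large enough to carry all demands.

**Theorem IV.2:** Let $r=2\lceil\log2k\rceil$ and $q=\lfloor n/r\rfloor$. Then $\gamma_{\rm swap}(n,k)\ge(q-1)/16$.

*Proof:* We may assume $q\ge2$. We index $rq$ of the TMs by $\{1,\dots,r\}\times\mathbb Z_q$ and set the others to zero. For a word $w\in\mathbb Z_q^r$, let $\chi(w)$ be the vector with ones at the positions $(i,w_i)$ and zeros elsewhere. The network has three parts.

1. For each $u\in\mathbb Z_q^r$ and $j\in\mathbb Z_q\setminus\{0\}$, there are a hub, a destination $t_{u,j}$, and $2^r$ sources. Source $\xi\in\{0,1\}^r$ has one link, to the hub, and has demand $\chi(u+j\xi)$ to $t_{u,j}$.
2. For each $z\in\mathbb Z_q^r$ and $\eta\in\{0,1\}^r$, there is a *bottleneck* link $(z,\eta)$ of capacity 1, with its own two endpoints.
3. For each $(u,j)$ and $\eta$, the hub is linked to the tail of bottleneck $(u+j(\mathbf 1-\eta),\eta)$, and the head of that bottleneck is linked to $t_{u,j}$. We call this path *exit* $\eta$ of the hub.

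In the flow routing, source $\xi$ uses exit $\xi$. Bottleneck $(z,\eta)$ then carries $\chi(z+j(2\eta-\mathbf 1))$ for each $j\ne0$. Any two of these words differ in every position, so the utilization is 1.

Now take a routing with $k$ swapped labels, and fix a hub. Its exits are the only paths to its destination. Let $\xi$ be a uniformly random source of the hub, and let $\eta$ be the exit taken by its packet. The exit depends on $\xi$ only through the label at the hub. Hence

$$H(\xi\mid\eta)\ge r-\log k\ge r/2.$$

By (6), $\xi$ and $\eta$ differ in at least $r/16$ positions on average.

If exit $\eta$ uses bottleneck $(z,\eta)$, then source $\xi$ is active in TM $(i,z_i)$ exactly when $\xi_i\ne\eta_i$. Sum the rate of bottleneck $(z,\eta)$ in TM $(i,z_i)$ over all $z$, $\eta$ and $i$. Each of the $(q-1)q^r$ hubs contributes at least $2^rr/16$, and the sum has $q^r2^rr$ terms. Some term is therefore at least $(q-1)/16$. ■

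For many labels, we use a *tree of hubs*, which tests the labels at every scale. Fix $J\ge1$, and let $\Gamma$ be the set of centers of the dyadic cubes of side $2^{-J}$ in $[0,1]^d$.

1. Each dyadic cube $Q$ of side $2^{-j}$, with $0\le j<J$, is a hub. Let $Q^+$ be its parent cube, or the destination $t$ if $j=0$.
2. Each $x\in\Gamma$ is a source with demand $(x,1)$ to $t$. Its only link goes to the smallest hub containing it.
3. For each hub $Q$ and each $x\in\Gamma\cap Q$, there is a path $Q\to u_{Q,x}\to Q^+$, called *exit* $x$ of $Q$. Its second link has capacity 1. There is also a background demand $(\mathbf 1-x,0)$ from $u_{Q,x}$ to $Q^+$, which must use that link.

Sending source $x$ through exit $x$ of every hub above it gives a flow routing with utilization 1. Under any routing, the traffic for $t$ at hub $Q$ is exactly the traffic of the sources in $Q$.

**Lemma IV.3:** Consider a routing of the tree of hubs with utilization at most $1+\epsilon$, and a hub $Q$ of side $w$. Let $X$ be uniform on $\Gamma\cap Q$, and let $Y$ be the exit of $Q$ taken by a packet from $X$. Then $\mathbb E\|X-Y\|^2\le5\epsilon wd$.

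*Proof:* Let $N=|\Gamma\cap Q|$. Apart from the background demand, exit $x$ carries the vector $(z_x,m_x)$, where

$$z_x=N\,\mathbb E[X\,1_{Y=x}],\qquad m_x=N\Pr[Y=x].$$

The utilization bound gives $z_x\le x+\epsilon\mathbf 1$ and $m_x\le1+\epsilon$. Also, $\sum_x(z_x-x)=0$ and $\sum_x(m_x-1)=0$. It follows that

$$\sum_x|z_x-x|\le2\epsilon dN,\qquad\sum_x|m_x-1|\le2\epsilon N.$$

Let $o$ be the center of $Q$, and let $\sigma^2=\mathbb E\|X-o\|^2\le dw^2/4$. The coordinates of $x-o$ have absolute value at most $w/2$, and $|o|\le d$. Therefore

$$\mathbb E\langle X-o,Y-o\rangle=\sigma^2+\frac1N\sum_x\big\langle z_x-x-(m_x-1)o,\;x-o\big\rangle\ge\sigma^2-2\epsilon wd.$$

Finally, $m_x\le1+\epsilon$ gives $\mathbb E\|Y-o\|^2\le(1+\epsilon)\sigma^2$. Expanding the square, we obtain $\mathbb E\|X-Y\|^2\le\epsilon\sigma^2+4\epsilon wd\le5\epsilon wd$. ■

**Theorem IV.4:** There is an absolute constant $c>0$ such that $\gamma_{\rm fix}(n,k)\ge1+c\,k^{-1/d}$ for all $k\ge1$.

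*Proof:* Take $J=\lceil(\log k)/d\rceil+1$ and a routing with $k$ fixed labels whose utilization is at most $1+\epsilon$, where $\epsilon>0$. Let $X$ be uniform on $\Gamma$, and let $C$ be the label of its packet. Let $Q_j$ be the dyadic cube of side $2^{-j}$ containing $X$. For $j<J$, let $Y_j$ be the exit taken at $Q_j$.

The label is the same at every hub, so $Y_j$ is independent of $X$ given $(Q_j,C)$. By the chain rule and data processing,

$$d\le Jd-\log k\le H(X\mid C)=\sum_{j<J}H(Q_{j+1}\mid Q_j,C)\le\sum_{j<J}H(Q_{j+1}\mid Q_j,Y_j).\tag{7}$$

Put $w=2^{-j}$. Given $Q_j$, the cube $Q_{j+1}$ is described by $d$ bits, which record the side of the center on which each coordinate of $X$ lies. We guess these bits from the corresponding coordinates of $Y_j$.

For any $\tau>0$, a guess can be wrong only if the coordinate of $X$ is at distance less than $\tau$ from that of the center, or at distance at least $\tau$ from that of $Y_j$. The distances from the center are odd multiples of $2^{-J-1}$, so the first event has probability at most $4\tau/w$. By Lemma IV.3 and Markov's inequality, the average bit error probability is at most

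$$4\tau/w+5\epsilon w/\tau^2.$$

For $\tau=w(\epsilon/w)^{1/3}$, this equals $9(\epsilon2^j)^{1/3}$. Now (6) and (7) give

$$1\le6\sum_{j<J}(\epsilon2^j)^{1/6}\le50\,(\epsilon2^J)^{1/6}.$$

Since $2^J\le4k^{1/d}$, the theorem holds with $c=50^{-6}/4$. ■

**Theorem IV.5:** Equation (1) holds with absolute constants. Its first line also holds for $\gamma_{\rm swap}$.

*Proof:* First, we prove the upper bounds. Suppose $k\ge6^d$, and let $M=\lfloor k^{1/d}/3\rfloor-1$. Then $M\ge\max\{1,k^{1/d}/9\}$ and $\binom{dM+d}{d}\le(3(M+1))^d\le k$. Theorem IV.1 with $m=dM$ gives

$$\gamma_{\rm fix}(n,k)\le1+4/M\le\min\{5,\;1+36k^{-1/d}\}.\tag{8}$$

Suppose instead that $k<6^d$, and let $b=1+\lfloor\log_6k\rfloor<n$. Divide the TMs into $b$ groups of size at most $2n/b$, and replace each group by its sum. This multiplies the optimal flow utilization by at most $2n/b$. Since $k\ge6^{b-1}$, the $b$ sums can be routed with $k$ labels at a further loss of at most 5. This follows from (8) if $b\ge2$, and from the single-TM equivalence [1] if $b=1$. The same routes serve the original TMs, so

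$$\gamma_{\rm fix}(n,k)\le10n/b=O(n/\log2k).\tag{9}$$

Since $2^n<6^d$, this covers $k\le2^n$. For $2^n\le k<6^d$, the bound (9) is $O(1)=O(k^{-1/d})$.

Second, we prove the lower bounds. Theorem IV.4 handles $k\ge2^n$. For $k\le2^n$, Theorem IV.2 gives $\gamma_{\rm swap}-1=\Omega(n/\log2k)$ once $n/\log2k$ exceeds a suitable absolute constant. In the remaining case, Theorem V.1 below gives $\gamma_{\rm swap}-1\ge1/(16\cdot86)$, because $k^{2/d}\le16$. ■

## V. Routing with Swapped Labels

The proof of Theorem IV.4 makes one label pass $J$ tests. With swapping, each test can be met by a different label. The test at the root still gives a lower bound.

**Theorem V.1:** For all $k\ge1$, $\gamma_{\rm swap}(n,k)\ge1+k^{-2/d}/86$.

*Proof:* Take a routing of the tree of hubs with $k$ swapped labels and utilization at most $1+\epsilon$. Apply Lemma IV.3 at the root. Add to $X$ an independent uniform offset within its cube of side $2^{-J}$. The resulting point $X'$ is uniform on $[0,1]^d$, and

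$$\mathbb E\|X'-Y\|^2\le d\,(5\epsilon+4^{-J}).$$

The exit $Y$ depends on $X'$ only through the label at the root. The Gaussian bound on differential entropy [14] therefore gives

$$\log k\ge I(X';Y)\ge-\frac d2\log\big(2\pi\mathrm e\,(5\epsilon+4^{-J})\big).$$

Let $J\to\infty$, and note that $10\pi\mathrm e<86$. ■

This exponent can be achieved in every network, including networks with cycles.

**Theorem V.2:** For every $n\ge2$, there is a constant $C_n$ such that, for all $k\ge1$,

$$\gamma_{\rm swap}(n,k)\le1+C_n\,k^{-2/d}\log^5(2k).$$

*Proof:* See Appendix A. ■

The difficulty is to keep the loss from growing with the length of a path. We choose a subset containing at most half of the types, common to all nodes. Whenever many types meet at a node, some of their traffic can be remixed into the chosen types at a small loss. A fixed-point argument makes these conversions consistent across the network. We then repeat the construction on the converted traffic. The loss is paid once per halving, regardless of the number of hops.

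## VI. Conclusion and Discussions

Our results, for the worst case over directed networks, are the following.

1. With $k\le2^n$ labels, fixed or swapped, the loss against flow routing is a factor $\Theta(n/\log2k)$.
2. With fixed labels, a factor $1+\epsilon$, for $0<\epsilon\le1$, takes $(n-1)\log(1/\epsilon)\pm O(n)$ label bits. For fixed $n$ and $\epsilon$, the routes come from a linear program with $O(|V||E|)$ variables.
3. With swapped labels, the same factor takes $\frac{n-1}2\log(1/\epsilon)+O_n(\log\log(1/\epsilon))$ bits as $\epsilon\to0$.

Three questions remain. We do not know whether the logarithmic factor in (2) is necessary. The proof of Theorem V.2 uses Brouwer's theorem and gives no efficient algorithm. Finally, our lower bounds use directed acyclic networks, and networks with symmetric capacities may need fewer labels.

## VII. Appendix A

We prove Theorem V.2 with four lemmas. The first selects at most half of the types. The next two convert traffic to those types at one node. The fourth carries out the conversion in a network.

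In all four lemmas, the types lie in the box $\Lambda=[1,2]^d\times\{1\}$, and $0<\delta\le1$ is fixed. Let $\mathcal C$ be the class of concave functions $\Lambda\to[0,4]$ that are 4-Lipschitz in the maximum norm.

Bronshtein's theorem [11] states that the convex functions on a $d$-dimensional cube, with a given uniform bound and a given Lipschitz constant, can be covered by $2^{O(\delta^{-d/2})}$ balls of radius $\delta$ in the uniform norm. Hence there is a finite set $\mathcal N$ of functions, with $\log|\mathcal N|=O_n(\delta^{-d/2})$, such that each member of $\mathcal C$ is uniformly within $\delta/4$ of a member of $\mathcal N$. Put

$$K=\lceil2\log|\mathcal N|\rceil+3=O_n(\delta^{-d/2}).\tag{10}$$

**Lemma VII.1:** Every finite $P\subset\Lambda$ with $|P|\ge K$ has a nonempty subset $P'$, with $|P'|\le|P|/2$, that has the following property. If $\psi,\omega\in\mathcal C$ and $\psi\le\omega$ on $P'$, then $\psi>\omega+\delta$ at fewer than $K$ points of $P$.

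*Proof:* Consider $P$ itself and the sets

$$\{x\in P:\tilde\psi(x)-\tilde\omega(x)>\delta/2\},\qquad\tilde\psi,\tilde\omega\in\mathcal N.\tag{11}$$

Color the points of $P$ independently and uniformly with two colors. The probability that one of these sets has size at least $K$ and is monochromatic is at most $(|\mathcal N|^2+1)2^{1-K}<1$. Fix a coloring for which this does not happen, and let $P'$ be a smallest color class. It is nonempty.

Given $\psi$ and $\omega$, choose approximations $\tilde\psi,\tilde\omega\in\mathcal N$. The set (11) is disjoint from $P'$, so it has fewer than $K$ points. It contains every point at which $\psi>\omega+\delta$. ■

Fix such sets $P$ and $P'$. Call a bundle $\mu$ *convertible* if there are numbers $\beta_{xp}\ge0$, for $x\in P$ and $p\in P'$, such that the bundle $\nu(p)=\sum_x\beta_{xp}$, supported on $P'$, satisfies

$$\mu\preceq\nu,\qquad\sum_{p\in P'}\beta_{xp}\,p\le(1+\delta)\,\mu(x)\,x\quad(x\in P).\tag{12}$$

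The number $\beta_{xp}$ is the amount of type $p$ that will take over the route of type $x$. The convertible bundles form a convex cone.

**Lemma VII.2:** Every $S\subseteq P$ with $|S|=K$ contains the support of a nonzero convertible bundle.

*Proof:* It suffices to find $\alpha_{xp},\beta_{xp}\ge0$, for $x\in S$ and $p\in P'$, with $\sum_{x,p}\alpha_{xp}=1$ and

$$\sum_x\alpha_{xp}\,x\le\sum_x\beta_{xp}\,p\quad(p\in P'),\qquad\sum_p\beta_{xp}\,p\le(1+\delta)\sum_p\alpha_{xp}\,x\quad(x\in S).$$

We then take $\mu(x)=\sum_p\alpha_{xp}$.

Suppose that this system is infeasible. By Farkas' lemma, there are multipliers $\rho_p,\pi_x\in\mathbb R^n_{\ge0}$ for the two families of inequalities such that, for all $x\in S$ and $p\in P'$,

$$\langle\rho_p,x\rangle>(1+\delta)\langle\pi_x,x\rangle,\qquad\langle\rho_p,p\rangle\le\langle\pi_x,p\rangle.\tag{13}$$

The first inequality shows that every $\rho_p$ is nonzero. The second then shows that every $\pi_x$ is nonzero. Scale all multipliers so that $\min_x|\pi_x|=1$, and define on $\Lambda$

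$$\omega(z)=\min_{x\in S}\langle\pi_x,z\rangle,\qquad\psi(z)=\min\Big\{4,\;\min_{p\in P'}\langle\rho_p,z\rangle\Big\}.$$

For $a\ge0$ and $z\in\Lambda$, we have $|a|\le\langle a,z\rangle\le2|a|$. Thus $1\le\omega\le2$, and a multiplier of $\ell_1$ norm greater than 4 never affects either function. It follows that $\omega,\psi\in\mathcal C$.

The second inequality in (13) gives $\psi\le\omega$ on $P'$. Since $(1+\delta)\omega\ge\omega+\delta$ and $4>\omega+\delta$, the first gives $\psi>\omega+\delta$ at all $K$ points of $S$. This contradicts Lemma VII.1. ■

**Lemma VII.3:** There is a continuous map $F$ from bundles to convertible bundles such that, for every bundle $I$, we have $F(I)\le I$ and $I-F(I)$ has fewer than $K$ nonzero entries.

*Proof:* List the $K$-subsets $S$ of $P$ in a fixed order, and choose for each a bundle $\mu_S$ from Lemma VII.2. Start with the remainder $I'=I$. For each $S$ in turn, subtract from $I'$ the bundle

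$$\Big(\min_{x:\,\mu_S(x)>0}\frac{I'(x)}{\mu_S(x)}\Big)\mu_S.$$

This step is continuous and keeps $I'$ nonnegative. It leaves a zero entry in $S$, and later steps preserve that zero. At the end, no $K$-subset lies in the support of $I'$. Let $F(I)$ be the total subtracted. ■

**Lemma VII.4:** Let $g$ be a plain plan with types $P\subset\Lambda$, where $|P|\le2^L$ for an integer $L\ge0$. Then there is a plan $h$ for the same supplies, of width at most $(L+1)K$, with $[h_e]\le(1+\delta)^L[g_e]$ on every link.

*Proof:* We use induction on $L$. If $|P|<K$, which includes the case $L=0$, take $h=g$. Otherwise, take $P'$ and $F$ as above. By cancelling cycles, we may assume that the flow of each type in $g$ is acyclic.

For $v\ne t$, put $T_v=\mathrm{out}_v(g)$. For a link $e$ leaving $v$, put $\phi_e(x)=g_e(x)/T_v(x)$, with value zero if $T_v(x)=0$. When $T_v(x)>0$, let $W^{v,x}$ be the unit flow from $v$ to $t$ that splits according to $\phi(x)$.

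First, we decide how much traffic to convert at each node. For a family of bundles $I=(I_v)_{v\ne t}$ with $0\le I_v\le T_v$, define

$$g^I_e(x)=\big(I_v-F(I_v)\big)(x)\,\phi_e(x)\qquad(e\text{ leaving }v\ne t),$$

and put $g^I_e=0$ on links leaving $t$. We have $0\le g^I\le g$. The continuous map $I\mapsto(s_v+\mathrm{in}_v(g^I))_{v\ne t}$ therefore sends the compact convex set of these families into itself. By Brouwer's theorem, it has a fixed point $I$. With $g^0=g^I$ and $\mu_v=F(I_v)$, we obtain

$$s_v+\mathrm{in}_v(g^0)=\mathrm{out}_v(g^0)+\mu_v.\tag{14}$$

Moreover, $\mathrm{out}_v(g^0)=I_v-F(I_v)$ has fewer than $K$ nonzero entries.

By (14), type $x$ of $g-g^0$ is a flow with supplies $\mu_v(x)$. It splits according to $\phi(x)$. Acyclicity makes such a flow unique, so

$$g_e(x)-g^0_e(x)=\sum_v\mu_v(x)\,W^{v,x}_e.\tag{15}$$

Here and below, sums run over the pairs with $\mu_v(x)>0$. For these pairs $T_v(x)>0$, so $W^{v,x}$ is defined.

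Second, we route the converted traffic. Let $\beta^v$ and $\nu_v$ witness (12) for $\mu_v$, and note that $\beta^v_{xp}=0$ when $\mu_v(x)=0$. Define

$$g'_e(p)=\sum_{v,x}\beta^v_{xp}\,W^{v,x}_e\qquad(p\in P').$$

This is a plain plan with types $P'$ and supplies $\nu_v$. By (12) and (15),

$$[g'_e]\le(1+\delta)\big([g_e]-[g^0_e]\big).\tag{16}$$

Since $|P'|\le2^{L-1}$, induction gives a plan $h'$ for the supplies $\nu_v$. It has width at most $LK$ and satisfies $[h'_e]\le(1+\delta)^{L-1}[g'_e]$.

Finally, put $h=g^0+h'$. By (14), the relation $\mu_v\preceq\nu_v$, and (4) for $h'$,

$$\begin{aligned}s_v+\mathrm{in}_v(h)&=\mathrm{out}_v(g^0)+\mu_v+\mathrm{in}_v(h')\\&\preceq\mathrm{out}_v(g^0)+\nu_v+\mathrm{in}_v(h')\\&\preceq\mathrm{out}_v(g^0)+\mathrm{out}_v(h')=\mathrm{out}_v(h).\end{aligned}$$

Thus $h$ is a plan of width at most $(L+1)K$. The load bound follows from (16). ■

*Proof of Theorem V.2:* Let $0<\epsilon\le1$ and $\ell=\log(2/\epsilon)$. Take a flow routing $B$ with utilization $U$.

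For each nonzero demand $a=R(i,j)$, put $\hat a=a+(\epsilon/n)|a|\mathbf 1$. Define a type $p$ with $p_n=1$ by rounding each ratio $\hat a_y/\hat a_n$ up to an integer power of $1+\epsilon$. Then

$$a\le\hat a_n\,p\le(1+\epsilon)\,\hat a.$$

Send $\hat a_n$ units of type $p$ along $B(i,j)$. This gives a plain plan for each destination. The total load on link $e$ is at most

$$(1+\epsilon)\big(f_e+(\epsilon/n)|f_e|\mathbf 1\big)\le(1+\epsilon)^2\,Uc_e\,\mathbf 1.$$

The ratios $\hat a_y/\hat a_n$ lie in $[\epsilon/(2n),\,2n/\epsilon]$. The types can therefore be partitioned among $O_n(\ell^d)$ boxes of the form $\prod_{y\le d}[2^{b_y},2^{b_y+1}]\times\{1\}$, with integers $b_y$. Each box contains at most $(2/\epsilon)^d$ types.

A positive rescaling of the coordinates takes any such box to $\Lambda$. It preserves both $\preceq$ and coordinatewise inequalities. We apply Lemma VII.4 to each destination and each box, with $L=\lceil d\ell\rceil$ and $\delta=\epsilon/L$. For each destination, we undo the rescalings and add the resulting plans. By (10), the sum has width

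$$O_n\big(\ell^d\cdot\ell\cdot(\ell/\epsilon)^{d/2}\big)=O_n\big(\epsilon^{-d/2}\,\ell^{\,1+3d/2}\big).\tag{17}$$

Lemma III.1 gives a routing with this many swapped labels. Its utilization is at most $(1+\epsilon)^2(1+\delta)^LU\le(1+11\epsilon)U$.

Given $k$, choose $\epsilon=A\,k^{-2/d}\log^5(2k)$, where $A\ge1$ depends only on $n$. Suppose that $\epsilon\le1$. Since $\epsilon\ge k^{-2}$, we have $\ell\le2\log2k$. Since $1+3d/2\le5d/2$, the width (17) is $O_n(A^{-d/2}k)$. This is at most $k$ when $A$ is large enough, and then $\gamma_{\rm swap}(n,k)\le1+11\epsilon$.

If instead $\epsilon>1$, then (8) and (9) give $\gamma_{\rm swap}(n,k)\le10n\le1+10n\epsilon$. In both cases, the theorem holds with $C_n=10nA$. ■
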